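# The Optimal Order of Fractional Fixed-Time Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gain of a normalized gradient flow is a fractional integral of a power of the gradient norm, the worst-case convergence time is the first positive zero of a Mittag-Leffler function. This paper asks which fractional order makes that time shortest. The main result is that the first positive zero of $E_a(-z)$ is strictly log-convex in $a$ on all of $(1,\infty)$. It follows that every effective gain $c$ has exactly one optimal order, and that this order decreases with $c$. A fractional design beats the second-order design if and only if $c>\exp(2\,\mathrm{Ci}(\pi/2)-4/\pi)\approx0.7195$. For large $c$, the optimal time is asymptotic to $(\log\log c)/c$, compared with $\pi/(2\sqrt c)$ for the second-order design. No mixture of orders improves this leading term.

## I. Introduction

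A gradient method (GM) in continuous time is a feedback system, and its convergence time can be shaped by control design. Fixed-time stability [1] requires a bound on this time that is independent of the initial point. [2] obtains such a bound by combining two powers of the gradient, and [3] obtains it by rescaling exponentially stable algorithms.

A different mechanism is introduced by Chen, Wei and Chen in [4]; see also [5]. There, the gain of a normalized GM has its own dynamics. If these dynamics have order one, the result is a second-order design, governed by the zero of a sinusoid. If they have fractional order $\beta$, the design is governed by the first positive zero $\Lambda(a)$ of $E_a(-z)$, where $a=1+\beta$. On numerical evidence, [4] states that a larger order gives a smaller time bound. If this were always true, the fractional design could never improve on the second-order one.

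Deciding the matter requires the shape of $\Lambda$, about which little is known. [6] gives a heuristic logarithmic estimate as $a\to1$. [7] computes the first zeros numerically and calls for an analytical study. The recent paper [8] collects the established facts in its Theorem 12, crediting [9] and [10]: on $(1,2]$ the zero exists, is not monotone, tends to infinity as $a\to1$, and does not exceed the first zero of $E_{a,a}(-z)$. The latter zero is studied in [11]. These facts neither exclude several local minima nor locate a best order.

This paper proves that $(\log\Lambda)''>0$ on $(1,\infty)$ and determines $\Lambda$ up to $o(1)$ as $a\to1$. The choice of order is then settled: the optimum is unique, the statement of [4] holds precisely up to an explicit gain, and the best time for large gains obeys an iterated-logarithm law.

Section II collects the preliminaries. Section III studies the first zero, Section IV derives the optimal design, and Section V concludes.

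**Notations:** $*$ denotes convolution on $[0,t]$, and $t_+=\max(t,0)$. Euler's constant is $\gamma$, the digamma function is $\psi$, and $\zeta=\pi^2/6$. The cosine integral is $\mathrm{Ci}(z)=\gamma+\log z-\int_0^z(1-\cos r)\,dr/r$. Always $a=1+\beta$ with $\beta>0$.

## II. Preliminaries

**Definition 1.** The class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions on $\mathbb R^n$ with an $L$-Lipschitz gradient, where $0<\mu\le L$.

Such a function has a unique minimizer $x^*$, with value $f^*$, and satisfies the standard inequalities
$$2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*).\tag{1}$$

The fractional integral and the Mittag-Leffler functions are
$$I^\beta u=\frac{t^{\beta-1}}{\Gamma(\beta)}*u,\qquad E_{a,b}(z)=\sum_{k\ge0}\frac{z^k}{\Gamma(ak+b)},\qquad E_a=E_{a,1}.$$
The series shows that $u_c(t)=E_a(-ct^a)$ satisfies
$$u_c=1-cI^au_c,\qquad-\dot u_c=cI^\beta u_c=ct^\beta E_{a,a}(-ct^a).\tag{2}$$

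The following facts are essentially known [4], [8]. A proof covering all $a>1$ is included.

**Lemma 1.** For $a>1$, the function $E_a(-z)$ has a first positive zero $\Lambda(a)\ge\Gamma(1+a)$, and $E_{a,a}(-z)>0$ on $[0,\Lambda(a)]$. The function $\Lambda$ is real analytic.

*Proof.* If $u_1$ stayed positive, (2) would give
$$u_1(t)\le1-\frac{(t-1)^\beta}{\Gamma(a)}\int_0^1u_1(r)\,dr\to-\infty.$$
So a first zero exists. Up to and including that zero, $I^\beta u_1(t)>0$ for $t>0$, which gives the positivity of $E_{a,a}$. Hence $\frac{d}{dz}E_a(-z)=-E_{a,a}(-z)/a<0$ on $[0,\Lambda]$. This inequality persists for nearby orders on a slightly larger interval, so the implicit function theorem gives analyticity. Finally, $0=u_\Lambda(1)\ge1-\Lambda/\Gamma(1+a)$ by (2). ∎

From now on, write
$$y(a)=\log\Lambda(a),\qquad T(\beta,c)=\big(\Lambda(a)/c\big)^{1/a}.$$
Thus $T(\beta,c)$ is the first positive zero of $u_c$.

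The fractional GM of [4], with zero initial gain, has the integral form
$$\dot x=-\theta\frac{\nabla f(x)}{\|\nabla f(x)\|^\alpha},\qquad\theta=\rho I^\beta\|\nabla f(x)\|^\alpha,\tag{3}$$
where $\rho>0$ and $0<\alpha\le2$. In [4], $0<\beta<1$; here any $\beta>0$ is allowed. The second-order design uses instead
$$\dot\theta=-\lambda\theta+\rho\|\nabla f(x)\|^\alpha,\qquad\theta(0)=0,\quad\lambda\ge0.\tag{4}$$
For $\lambda=0$ it is (3) with $\beta=1$.

The next lemma is the comparison argument of [4], applied to the objective value. It identifies $T$ as the quantity to minimize.

**Lemma 2.** Let $f\in\mathcal F_{\mu,L}$ and $x(0)\ne x^*$. Then (3) reaches $x^*$ at a time $t_f$ satisfying
$$T(\beta,\alpha\rho L)\le t_f\le T(\beta,\alpha\rho\mu).$$
The upper bound is attained by $f=\frac\mu2\|x\|^2$.

*Proof.* Away from $x^*$, (3) is a Volterra system with locally Lipschitz nonlinearities. Let $[0,t_f)$ be its maximal interval with $x\ne x^*$. Put $V=(f-f^*)^{\alpha/2}$ and $q=\|\nabla f\|^2/(f-f^*)$. Then
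$$-\dot V=\tfrac{\alpha\rho}{2}\,q^{1-\alpha/2}I^\beta(q^{\alpha/2}V),$$
and (1) gives
$$\alpha\rho\mu\,I^\beta V\le-\dot V\le\alpha\rho L\,I^\beta V.\tag{5}$$
For every $c>0$, variation of constants gives
$$V=V(0)u_c+u_c*(\dot V+cI^\beta V).$$

With $c=\alpha\rho\mu$, one has $V\le V(0)u_c$ up to the first zero of $u_c$. This proves the upper bound. Both $x$ and $\theta$ are bounded on $[0,t_f)$, so maximality forces the decreasing function $V$ to tend to zero.

With $c=\alpha\rho L$, one has $V\ge V(0)u_c$ up to the first zero of $u_c$, which proves the lower bound. For the quadratic, one may take $L=\mu$. ∎

The number $c=\alpha\rho\mu$ will be called the *effective gain*. Theorem 6 of [4] has $4\rho\mu^2/(\alpha L)$ in its place, which the quadratic shows to be too large when $L=\mu$ and $\alpha<2$.

The last preliminary lemma uses the exponential test function of nonoscillation theory [12].

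**Lemma 3.** Let $\sigma$ be a probability measure on $(0,1]$. Let $V$ be continuous on $[0,T]$, positive and $C^1$ on $[0,T)$, and zero at $T$. If $-\dot V\le c\int I^\beta V\,\sigma(d\beta)$, then for every $X>0$,
$$X\le cT\int\frac{T^\beta(1+\beta e^X)}{\Gamma(1+\beta)}\,\sigma(d\beta).\tag{6}$$

*Proof.* Let $K(r)=c\int r^{\beta-1}\Gamma(\beta)^{-1}\sigma(d\beta)$. The function $v=e^{Xt/T}V$ attains its maximum at some $t_0<T$, where
$$0\ge\dot v(t_0)\ge v(t_0)\Big(\frac XT-\int_0^TK(r)e^{Xr/T}dr\Big).$$
Now use $e^{Xr/T}\le1+e^Xr/T$ and integrate. ∎

## III. Dependence of the first zero on the order

### A. Log-convexity

Fix $a>1$, write $\Lambda=\Lambda(a)$, and define on $[0,1]$
$$w(t)=\frac{t^aE_{a,a}(-\Lambda t^a)}{E_{a,a}(-\Lambda)},\qquad W(r)=w(1-r).$$
By Lemma 1, $w>0$ on $(0,1]$. Also $w(0)=w'(0)=0$, $w(1)=1$, $w''$ is integrable, and $w$ is analytic at $1$. Put
$$\tau=y'(a)+\gamma,\qquad\ell(t)=-\log(1-t),\qquad\Omega(r)=\zeta-(\log r+\tau)^2.$$

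The proof has three steps. The derivatives of $y$ are expressed through $w$, a concavity property of $w$ is established, and that property is shown to determine the sign of $y''$.

**Lemma 4.** One has
$$\tau=\int_0^1\ell\,dw=\int_0^1\frac{1-W(r)}r\,dr,\tag{7}$$
$$ay''(a)=\int_0^1\Omega(1-t)\,d\big(tw'(t)\big)=\int_0^1\Omega(r)W''(r)\,dr.\tag{8}$$

*Proof.* Write $w=\sum_{k\ge1}b_kt^{ak}$. Then $\sum b_k=1$, and $b_k$ is proportional to $(-1)^kk\Lambda^k/\Gamma(1+ak)$. These coefficients decay faster than any geometric sequence, locally uniformly in $a$, which justifies the termwise operations below. Differentiating
$$\sum_{k\ge0}\frac{(-1)^ke^{ky(a)}}{\Gamma(1+ak)}=0$$
once and twice gives
$$y'=\sum_{k\ge1}b_k\psi(1+ak),\qquad y''=\sum_{k\ge1}kb_k\Big[\psi'(1+ak)-\big(y'-\psi(1+ak)\big)^2\Big].\tag{9}$$

For $p>0$, the beta integral reads
$$\int_0^1(1-t)^z\,d(t^p)=\frac{\Gamma(1+z)\Gamma(1+p)}{\Gamma(1+p+z)}.$$
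Differentiating its logarithm at $z=0$ shows that, under $d(t^p)$, the function $\ell$ has mean $\psi(1+p)+\gamma$ and variance $\zeta-\psi'(1+p)$. Consequently,
$$\int_0^1\Omega(1-t)\,d(t^p)=\psi'(1+p)-\big(y'-\psi(1+p)\big)^2.$$
Together with (9), this gives the first equalities in (7) and (8).

The second equality in (7) is an integration by parts. For the second equality in (8), write $tw'=w'-(1-t)w'$ and note that
$$\int_0^1\Omega(1-t)\,d\big((1-t)w'\big)=2\int_0^1(\ell-\tau)\,dw=0.\qquad∎$$

**Lemma 5.** The function $\nu(t)=tw'(t)/w(t)$, with $\nu(0)=a$, is concave and strictly decreasing on $[0,1]$. Moreover, $\log w$ is strictly concave on $(0,1]$.

*Proof.* Consider the Green kernel from [13],
$$G(t,s)=\frac{t^\beta(1-s)^\beta-(t-s)_+^\beta}{\Gamma(a)},\qquad0\le t,s\le1.$$
It is continuous, and it is nonnegative because $t(1-s)\ge t-s$. For continuous $\varphi$, the function $G\varphi$ is the unique function of the form $\kappa t^\beta-I^a\varphi$ that vanishes at $1$. Let $G_k$ be the kernel of the operator $G^k$, and put $d_k=\int_0^1G_k(t,t)\,dt$. Then $d_k\ge0$ and $d_1>0$.

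For small $z$, let $R(t)=t^\beta E_{a,a}(-zt^a)$, extended by zero to $t<0$. Its series gives
$$R=\frac{t^\beta}{\Gamma(a)}-zI^aR,\qquad R*R=-\partial_zR.$$
Given $\varphi$, choose $\kappa$ so that $h=\kappa R-R*\varphi$ vanishes at $1$. Then $h=\kappa t^\beta/\Gamma(a)-I^a(\varphi+zh)$, that is, $h=G(\varphi+zh)$. The Neumann series therefore yields the identity of continuous kernels
$$\sum_{k\ge1}z^{k-1}G_k(t,s)=\frac{R(t)R(1-s)}{R(1)}-R(t-s).$$
Integrating over the diagonal gives the Fredholm trace expansion
$$\sum_{k\ge1}d_kz^{k-1}=\frac{(R*R)(1)}{R(1)}=-\frac d{dz}\log E_{a,a}(-z).\tag{10}$$

By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. The right side of (10) is meromorphic and, by Lemma 1, has no pole in $[0,\Lambda]$. So the radius exceeds $\Lambda$, and
$$\nu(t)=a-a\sum_{k\ge1}d_k\Lambda^kt^{ak},\qquad0\le t\le1.$$
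Every exponent exceeds one, which proves the first claim. Concavity then gives
$$t^2(\log w)''=t\nu'-\nu\le-\nu(0)<0.\qquad∎$$

**Theorem 1.** For every $a>1$, one has $(\log\Lambda)''(a)>0$.

*Proof.* Put $\nu_1=\nu(1)$. Two cases are distinguished by its sign.

*Case 1: $\nu_1\ge0$.* By Lemma 5, $w'>0$ on $(0,1)$. Thus $dw$ is a probability measure, under which $\ell$ has mean $\tau$. Insert $tw'=\nu_1w+(\nu-\nu_1)w$ in (8) and integrate the second part by parts. The boundary terms vanish, because $(\nu-\nu_1)w$ is zero at $0$ and is $O(1-t)$ at $1$. The result is
$$ay''=\nu_1(\zeta-\operatorname{Var}\ell)+2\int_0^1(\ell-\tau)H\,dw,\tag{11}$$
where
$$H(t)=\frac t{\nu(t)}\cdot\frac{\nu(t)-\nu(1)}{1-t}.$$
Both factors of $H$ are positive on $(0,1)$. The first is strictly increasing, and the second is nondecreasing because $\nu$ is concave. If $\ell(t_0)=\tau$, the integral in (11) therefore equals
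$$\int_0^1(\ell-\tau)\big(H-H(t_0)\big)\,dw>0.$$

It remains to show that $\operatorname{Var}\ell\le\zeta$. This follows by the classical comparison of an increasing failure rate law with the exponential law [14]. The function $\Phi=-\log W$ is convex and $\Phi(0)=0$, so $\Phi(r)/r$ is nondecreasing. Hence
$$|\log r-\log r'|\le|\log\Phi(r)-\log\Phi(r')|.$$
Take $r=1-t$ and $r'=1-t'$, with $t,t'$ independent and distributed as $dw$. Squaring and averaging gives $\operatorname{Var}\ell\le\operatorname{Var}\log\Phi(r)$. The variable $\Phi(r)=-\log w(t)$ is standard exponential, so its logarithm has variance $\psi'(1)=\zeta$. Thus $y''>0$.

*Case 2: $\nu_1<0$.* Put $m=-\nu_1=W'(0)>0$. For a bounded function $U$ with $U(r)=1+mr+O(r^2)$ at zero, define
$$J[U]=-m\Omega(1)+(1+m)\Omega'(1)+\int_0^1\Omega''(r)\big(U(r)-1-mr\big)\,dr.$$
Since $W(1)=W'(1)=0$, two integrations by parts in (8) give $ay''=J[W]$.

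The function $W$ is now compared with a truncated exponential, the usual extremal shape for log-concave functions [15]. Lemma 5 gives $W(r)<e^{mr}$ on $(0,1]$. Let
$$W_0(r)=e^{mr}\mathbf 1_{\{r<r_0\}}.$$
The integral $\int_0^1(W-W_0)\,dr/r$ is continuous in $r_0$. It tends to $+\infty$ as $r_0\to0$ and is negative at $r_0=1$. Choose $r_0\in(0,1)$ so that
$$\int_0^1\frac{W-W_0}r\,dr=0.\tag{12}$$
Set
$$\xi=mr_0,\qquad A=\sum_{k\ge1}\frac{\xi^k}{k\,k!},\qquad B=\sum_{k\ge1}\frac{\xi^k}{k^2\,k!}.$$
By (7) and (12), $\tau=-A-\log r_0$. Therefore $\Omega''(r)=2\chi(r)/r$, where
$$\chi(r)=\frac{\log(r/r_0)-A-1}r.$$
The difference
$$\chi(r)-\chi(r_0)=\frac{\log(r/r_0)}r+(A+1)\Big(\frac1{r_0}-\frac1r\Big)$$
has the sign of $r-r_0$, and so does $W-W_0$. Using (12),
$$J[W]-J[W_0]=2\int_0^1(W-W_0)\big(\chi(r)-\chi(r_0)\big)\frac{dr}r\ge0.$$

To evaluate $J[W_0]$, integrate by parts separately on $(0,r_0)$ and $(r_0,1)$. The terms at $1$ cancel, leaving
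$$J[W_0]=m^2\int_0^{r_0}\Omega(r)e^{mr}dr-me^\xi\Omega(r_0)+e^\xi\Omega'(r_0).$$
Here $\Omega(r_0)=\zeta-A^2$ and $\Omega'(r_0)=2A/r_0$. Moreover,
$$\begin{aligned}m^2\int_0^{r_0}\Omega(r)e^{mr}dr&=m(e^\xi-1)\Omega(r_0)+2m\int_0^{r_0}(e^{mr}-1)\frac{\log(r/r_0)-A}r\,dr\\&=m(e^\xi-1)\Omega(r_0)-2m(B+A^2).\end{aligned}$$
It follows that
$$r_0J[W_0]=2Ae^\xi-\xi A^2-2\xi B-\zeta\xi.$$
Comparing coefficients gives $B\le A$, $A\ge\xi$ and $\xi A\le2(e^\xi-1-\xi)$. Hence
$$r_0J[W_0]\ge A(2e^\xi-\xi A-2\xi)-\zeta\xi\ge2A-\zeta\xi\ge(2-\zeta)\xi.$$
Since $\pi^2/6<2$, this gives $y''>0$ in the second case as well. ∎

### B. Orders close to one

The next result makes the heuristic estimate of [6] rigorous and sharpens it.

**Theorem 2.** Let $N=\log(1/\beta)$. As $\beta\to0$,
$$\Lambda(1+\beta)=N+\log N+o(1),\qquad y'(1+\beta)=-\frac{1+o(1)}{\beta N}.\tag{13}$$

*Proof.* Apply Lemma 3 to $u_\Lambda$, with $\sigma$ the point mass at $\beta$, $T=1$ and $X=3N/4$. It gives $\Lambda\ge(3/4-o(1))N$. Since $N^{1/a}\sim N$, the first zero $Z=\Lambda^{1/a}$ of $u_1$ exceeds $N/2$ for small $\beta$.

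For $1<a<2$, the decomposition of $u_1$ in [6] reads, after a change of variable,
$$u_1(t)=\frac2ae^{t\cos(\pi/a)}\cos\Big(t\sin\frac\pi a\Big)-\frac1a\int_0^\infty e^{-tv^{1/a}}p(v)\,dv,$$
where $p$ is the Cauchy density
$$p(v)=\frac1\pi\,\frac{\sin\pi\beta}{(v-\cos\pi\beta)^2+\sin^2\pi\beta}.$$
All estimates below are uniform for $N/2\le t\le2N$. The first term is $(2+o(1))e^{-t}$. The integral splits into three parts.

- The set $|v-1|\le N^{-2}$ has mass $1-O(\beta N^2)$, and $tv^{1/a}=t+O(1/N)$ on it. It contributes $(1+o(1))e^{-t}$.
- On $[0,N^{-1/2}]$, one has $p=(1+o(1))\beta$. Rescaling $v$ by $t^a$ shows that this set contributes $(1+o(1))\beta/t$.
- The remaining set contributes $O(\beta N^2e^{-\sqrt N/2})=o(\beta/t)$.

Consequently,
$$\frac t\beta\,u_1(t)=(1+o(1))e^{N+\log t-t}-1+o(1).$$
The exponent decreases in $t$. For fixed $\varepsilon>0$, it equals $\mp\varepsilon+o(1)$ at $t=N+\log N\pm\varepsilon$. Thus $Z=N+\log N+o(1)$, and $\Lambda=Z^{1+\beta}=Z+o(1)$.

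This expansion implies, for each fixed $\kappa>0$, that
$$N\big[y(1+\kappa\beta)-y(1+\beta)\big]\to-\log\kappa.$$
By Theorem 1, $y'(1+\beta)$ lies between the difference quotients with $\kappa<1$ and with $\kappa>1$. Letting $\kappa\to1$ from both sides gives $\beta Ny'(1+\beta)\to-1$. ∎

## IV. Design of the optimal order

### A. Fixed gain

Define $g(a)=y(a)-ay'(a)$.

**Theorem 3.** Let $c=\alpha\rho\mu$.

1. There is a unique $\beta^*(c)>0$ with $g(1+\beta^*)=\log c$. The worst-case time $T(\beta,c)$ strictly decreases for $\beta<\beta^*$ and strictly increases for $\beta>\beta^*$. Its minimum is
$$T^*(c)=\exp y'(1+\beta^*).\tag{14}$$
2. The map $c\mapsto\beta^*(c)$ is a decreasing analytic bijection of $(0,\infty)$.
3. Some order $0<\beta<1$ has a smaller worst-case time on $\mathcal F_{\mu,L}$ than every second-order design (4) with the same $\alpha$ and $\rho$ if and only if
$$c>c_*:=\exp\Big(2\,\mathrm{Ci}\big(\tfrac\pi2\big)-\frac4\pi\Big)\approx0.7195.$$

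*Proof.* Theorem 1 gives $g'=-ay''<0$. As $a\to1$, one has $g\ge y-2|y'(2)|\to+\infty$ by Theorem 2. As $a\to\infty$, the bound $\Lambda\ge\Gamma(1+a)$ forces the increasing function $y'$ to tend to infinity. The tangent inequality $y(2)\ge g(a)+2y'(a)$ then gives $g\to-\infty$.

So $g$ maps $(1,\infty)$ bijectively onto $\mathbb R$, with a decreasing analytic inverse. Claims 1 and 2 now follow from
$$\log T=\frac{y(a)-\log c}a,\qquad\frac{\partial\log T}{\partial\beta}=\frac{\log c-g(a)}{a^2}.$$

For $f=\frac\mu2\|x\|^2$, design (4) gives $\ddot V+\lambda\dot V+cV=0$ with $\dot V(0)=0$. If $\lambda^2\ge4c$, then $V$ has no zero. Otherwise
$$V=V(0)e^{-\lambda t/2}\Big(\cos\omega t+\frac\lambda{2\omega}\sin\omega t\Big),\qquad\omega^2=c-\frac{\lambda^2}4,$$
which is positive for $t<\pi/(2\sqrt c)=T(1,c)$. By Lemma 2, the best worst-case time of (4) is therefore $T(1,c)$, attained at $\lambda=0$. By claim 1, an order below one improves on it exactly when $\log c>g(2)$.

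At $a=2$, one has $\Lambda=\pi^2/4$ and $W(r)=(1-r)\cos(\pi r/2)$. Formula (7) gives
$$y'(2)=\log\frac\pi2-\mathrm{Ci}\big(\tfrac\pi2\big)+\frac2\pi\approx0.6162.$$
Hence $g(2)=2\,\mathrm{Ci}(\pi/2)-4/\pi$. ∎

**Remark 1.** Theorem 3 has the following consequences and limits.

- The rule that a larger $\beta\in(0,1)$ gives a smaller zero holds exactly when $c\le c_*$. It already fails for the standard function $E_a(-t^a)$, where $c=1$.
- For a given gain and deadline, the orders that meet the deadline form an interval, possibly empty. The best order can be found by bisection on $g$, using (9).
- Since $y'(2)>0$, the zero $\Lambda$ itself has exactly one critical point, a minimum in $(1,2)$. This strengthens the non-monotonicity recorded in [8].
- Comparing orders at equal gain presupposes a unit of time, and $c$ must be read in that unit. The theorem covers every $c$, so the optimum is unique in every unit. The theorem concerns continuous time and does not bound iteration counts.

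**Example 1.** The table below is obtained from the rounded zeros in Table I of [4], using $T(\beta,c)=c^{-1/a}T(\beta,1)$. The last column is $\pi/(2\sqrt c)$. The smallest entry of each row is in bold, and it moves to lower orders as the gain grows.

| $c$ | $\beta=0.05$ | $0.1$ | $0.3$ | $0.5$ | $0.7$ | $1$ |
|---|---|---|---|---|---|---|
| $0.5$ | 7.2 | 5.4 | 3.2 | 2.6 | 2.4 | **2.2** |
| $10$ | 0.42 | 0.36 | **0.32** | 0.36 | 0.41 | 0.50 |
| $100$ | 0.046 | **0.044** | 0.055 | 0.077 | 0.10 | 0.16 |

### B. Large gain

**Theorem 4.** As $c\to\infty$,
$$\beta^*(c)\sim\frac1{\log c\,\log\log c},\qquad T^*(c)=\frac{\log\log c+2\log\log\log c+1+o(1)}c.$$

*Proof.* By Theorem 3, $\beta=\beta^*(c)\to0$. With $N=\log(1/\beta)$, formula (13) gives
$$\log c=y-ay'=\frac{1+o(1)}{\beta N},\qquad\text{so}\qquad\log\log c=N-\log N+o(1).$$
Thus $N\sim\log\log c$, which proves the first formula. By (14) and (13),
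$$cT^*=\Lambda\,(T^*)^{-\beta}=\Lambda e^{-\beta y'}=N+\log N+1+o(1).$$
Substituting $N=\log\log c+\log N+o(1)$ and $\log N=\log\log\log c+o(1)$ proves the second. ∎

One might try to do better by sharing the gain among several orders. For a probability measure $\sigma$ on $(0,1]$, replace the gain in (3) by
$$\theta=\rho\int I^\beta\|\nabla f(x)\|^\alpha\,\sigma(d\beta).\tag{15}$$

**Theorem 5.** Let $C=\alpha\rho L\to\infty$. Uniformly in $\sigma$, in $f\in\mathcal F_{\mu,L}$ and in $x(0)\ne x^*$, the convergence time of (15) satisfies
$$t_f\ge(1-o(1))\frac{\log\log C}C.$$
In particular, as $c=\alpha\rho\mu\to\infty$, every design (15) has worst-case time at least $(1-o(1))T^*(c)$, even if $\sigma$ depends on $c$.

*Proof.* The bound is immediate if $t_f>C^{-1/2}$, so assume $t_f\le C^{-1/2}$. The computation leading to (5) gives $-\dot V\le C\int I^\beta V\,\sigma(d\beta)$, so Lemma 3 applies.

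Put $M=\frac12\log C-\gamma$. Log-convexity of $\Gamma$ gives $\Gamma(1+\beta)\ge e^{-\gamma\beta}$, and hence $t_f^\beta/\Gamma(1+\beta)\le e^{-\beta M}$. Since $\beta e^{-\beta M}\le1/M$, inequality (6) yields
$$X\le Ct_f\,(1+e^X/M).$$
Choosing $X=\log(M/\log M)$ gives
$$Ct_f\ge\frac{\log M-\log\log M}{1+1/\log M}=(1-o(1))\log\log C.$$
For the last claim, apply this bound to $f=\frac\mu2\|x\|^2\in\mathcal F_{\mu,\mu}$ and use Theorem 4. ∎

**Remark 2.**

- The rate is not confined to the worst case. Fix $\alpha$, any $f\in\mathcal F_{\mu,L}$ and any $x(0)\ne x^*$. Lemma 2 and Theorem 4 show that the infimum of the convergence time over all orders is $\Theta((\log\log\rho)/\rho)$ as $\rho\to\infty$. For $\beta=1$, the time is $\Theta(\rho^{-1/2})$.
- Setting $\beta=0$ in (3) gives the ordinary flow $\dot x=-\rho\nabla f$. In the worst case $V$ then decays with time constant $1/c$, and it never vanishes. The optimal order reaches $x^*$ exactly, from every initial point, within about $\log\log c$ of these time constants.

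## V. Conclusion

The first positive zero of $E_a(-z)$ has been proved strictly log-convex in the order. As a result, the fractional fixed-time GM has a unique best order for each gain, and that order is below one exactly when the effective gain exceeds $c_*$. For large gains, the optimal time is asymptotic to $(\log\log c)/c$, and mixing orders does not improve the leading term. Two questions remain open here:

- whether the first zero of $E_{a,a}(-z)$ is also log-convex; the present proof does not cover it, because the analogue of $w$ vanishes at the endpoint;
- how the optimal order changes when the memory is truncated or the flow is discretized.
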